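# A Short Proof of the Mixture Representation of an Invariant Distribution

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 60J05; secondary 65C05

*Key words and phrases.* Kac's theorem, Last-exit decomposition, Minorization condition, Mixture distribution, Regeneration, Split chain

## Abstract

Let $\Phi$ be a Markov chain with invariant probability measure $\pi$, satisfying a one-step minorization condition on a set $C$ with $\pi(C)>0$. Hobert and Robert showed that, if $\Phi$ is irreducible, aperiodic and Harris recurrent, then $\pi$ is an infinite mixture indexed by the time since the last regeneration. We give a short, self-contained proof of their theorem in which recurrence is neither assumed nor established along the way. We apply the last-exit decomposition to a test function weighted by the probability of ever regenerating. The remainder is then bounded by the tail of a convergent series, and the weight cancels at the end. The only assumption needed beyond invariance and minorization is that $C$ can be reached from every state. If that assumption is dropped, the mixture equals $\pi$ conditioned on the set of states from which $C$ can be reached.

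## 1 Introduction

Consider a Markov chain $\Phi$ with invariant probability measure $\pi$, and suppose that its kernel satisfies a one-step minorization condition on a set $C$ with $\pi(C)>0$. The main theorem of Hobert and Robert (2000, Theorem 1; see also 2004) says that, when $\Phi$ is $\pi$-irreducible, aperiodic and Harris recurrent,

$$\pi(A)=\sum_{t=1}^{\infty}\Pr(N_t\in A)\Pr(T^*=t). \tag{1}$$

Here $N_t$ is the state $t$ steps after a regeneration, given that no other regeneration has intervened. The mass function of $T^*$ is proportional to the tail probabilities of the time between regenerations. A version of (1) for regenerative processes appears in Asmussen, Glynn and Thorisson (1992). The formula underlies the exact sampling methods of Flegal and Herbei (2012) and Lee, Doucet and Łatuszyński (2014).

Hobert and Robert obtain (1) by quoting two results on chains with an atom (Meyn and Tweedie, 1993, Theorems 10.2.1 and 10.2.2), and those results contain all of the work. The shortest direct route known to us has two steps. First, one decomposes the stationary chain according to its last regeneration before time $n$. Second, one proves that a regeneration occurs almost surely, so that the remainder in the decomposition tends to zero. Douc, Durmus, Enfroy and Olsson (2022, Section 2) prove Kac's formula in this way, and their argument is the closest to ours.

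We keep the first step, which is classical, and remove the second. Let $\sigma$ be the time of the first regeneration, and let $g(x)$ be the probability that $\sigma<\infty$ when the chain starts at $x$. For the test function $I_A$, the natural bound on the remainder is $\Pr_\pi(\sigma\ge n)$, which tends to zero only if regeneration is certain. For the test function $gI_A$, the bound is $\Pr_\pi(n\le\sigma<\infty)$, which tends to zero whatever the distribution of $\sigma$. To cancel $g$ afterwards, we need only know that regeneration is *possible*, and this is immediate from irreducibility.

Section 2 contains the proof, followed by an extension to reducible chains and an example. Section 3 compares the argument with earlier ones.

## 2 Deriving the Mixture

### 2.1 The split chain

Let $P$ be the transition kernel of $\Phi$ on an arbitrary measurable space $(\mathcal X,\mathbb B(\mathcal X))$, and let $\pi$ be a probability measure with $\pi P=\pi$. Throughout, we suppose that there are a measurable set $C$ with $\pi(C)>0$, a number $\varepsilon\in(0,1]$ and a probability measure $Q$ such that

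$$P(x,\cdot)\ge\varepsilon Q(\cdot)\qquad\text{for all }x\in C. \tag{2}$$

The split chain $\{(X_n,\delta_n):n\ge0\}$ of Athreya and Ney (1978) and Nummelin (1978) evolves as follows. Once $X_n$ has been drawn, toss $\delta_n\sim\text{Bernoulli}(\varepsilon)$ independently of everything drawn so far. Then draw $X_{n+1}$ from

$$\begin{cases}
P(X_n,\cdot) & \text{if } X_n\notin C,\\
Q(\cdot) & \text{if } X_n\in C,\ \delta_n=1,\\
(1-\varepsilon)^{-1}\{P(X_n,\cdot)-\varepsilon Q(\cdot)\} & \text{if } X_n\in C,\ \delta_n=0.
\end{cases}$$

The last case does not arise when $\varepsilon=1$. A *regeneration* occurs at time $n$ if $(X_n,\delta_n)$ lies in $\alpha=C\times\{1\}$. We write $\Pr_x$, $\Pr_\pi$ and $\Pr_\alpha$ for the law of the split chain when $X_0=x$, when $X_0\sim\pi$, and when $(X_0,\delta_0)\in\alpha$, respectively. Under $\Pr_\alpha$ we have $X_1\sim Q$.

Three properties can be read off from the construction. All of them concern a fixed time $n$.

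**(a)** Under $\Pr_x$ or $\Pr_\pi$, averaging over the coins shows that $\{X_n\}$ has kernel $P$. The probability of a regeneration at time $n$ is $\varepsilon$ times the probability that $X_n\in C$.

**(b)** Given a regeneration at time $n$ and the history up to that time, the chain at times $n+1,n+2,\dots$ has the law of the chain at times $1,2,\dots$ under $\Pr_\alpha$.

**(c)** Given $X_n=x$ and the history before time $n$, the chain from time $n$ onward has law $\Pr_x$.

Define

$$\tau_\alpha=\min\{n\ge1:(X_n,\delta_n)\in\alpha\},\qquad \sigma=\min\{n\ge0:(X_n,\delta_n)\in\alpha\},$$

with $\min\emptyset=\infty$. Let $N_t$ have the distribution $\Pr_\alpha(X_t\in\cdot\mid\tau_\alpha\ge t)$, chosen arbitrarily if the conditioning event is null. When $\mathrm E_\alpha(\tau_\alpha)<\infty$, define $T^*$ by

$$\Pr(T^*=t)=\frac{\Pr_\alpha(\tau_\alpha\ge t)}{\mathrm E_\alpha(\tau_\alpha)},\qquad t=1,2,\dots$$

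The finiteness of this mean is part of what we prove.

### 2.2 The representation and its proof

Call $C$ *accessible* if for every $x\in\mathcal X$ there is an $n\ge0$ with $P^n(x,C)>0$. Since $\pi(C)>0$, this holds by definition whenever $\Phi$ is $\pi$-irreducible. The following result therefore contains Hobert and Robert's theorem.

**Theorem 1.** *Suppose that $\pi$ is an invariant probability measure for $P$, that (2) holds with $\pi(C)>0$, and that $C$ is accessible. Then $\mathrm E_\alpha(\tau_\alpha)=1/\{\varepsilon\pi(C)\}<\infty$, and (1) holds for every $A\in\mathbb B(\mathcal X)$.*

*Proof.* Put $c=\varepsilon\pi(C)$, and define a measure $\mu$ and a function $g$ by

$$\mu(A)=c\sum_{t=1}^\infty\Pr_\alpha(X_t\in A,\ \tau_\alpha\ge t),\qquad g(x)=\Pr_x(\sigma<\infty).$$

Under $\Pr_\pi$, each $X_n$ has law $\pi$ and each time is a regeneration time with probability $c$, by (a). Either the last regeneration before time $n$ occurs at $n-t$ for some $t\in\{1,\dots,n\}$, or $\sigma\ge n$. So (b) gives, for measurable $f\ge0$,

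$$\int f\,d\pi=c\sum_{t=1}^{n}\mathrm E_\alpha[f(X_t);\ \tau_\alpha\ge t]+\mathrm E_\pi[f(X_n);\ \sigma\ge n]. \tag{3}$$

Take $f=gI_A$. By (c), the last term is at most

$$\mathrm E_\pi[g(X_n);\ \sigma\ge n]=\Pr_\pi(n\le\sigma<\infty)\longrightarrow0\qquad\text{as }n\to\infty.$$

Hence

$$\int_A g\,d\pi=\int_A g\,d\mu\qquad\text{for all }A\in\mathbb B(\mathcal X). \tag{4}$$

By (a), $g(x)\ge\varepsilon\sup_nP^n(x,C)>0$ for every $x$. Integrating $I_A/g$ against the two equal measures in (4) gives $\pi(A)=\mu(A)$. For $A=\mathcal X$ this reads $1=c\,\mathrm E_\alpha(\tau_\alpha)$. Thus the $t$-th term of $\mu(A)$ is $\Pr(N_t\in A)\Pr(T^*=t)$, and (1) follows. $\square$

### 2.3 The case in which $C$ is not accessible

Accessibility was used only to divide by $g$, so the same calculation identifies the mixture in general. Let

$$H=\{x:P^n(x,C)>0\text{ for some }n\ge0\}.$$

Since $C\subseteq H$, we have $\pi(H)>0$.

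**Theorem 2.** *Suppose that $\pi$ is an invariant probability measure for $P$ and that (2) holds with $\pi(C)>0$. Then $\mathrm E_\alpha(\tau_\alpha)=\pi(H)/\{\varepsilon\pi(C)\}$ and*

$$\sum_{t=1}^\infty\Pr(N_t\in A)\Pr(T^*=t)=\frac{\pi(A\cap H)}{\pi(H)}\qquad\text{for all }A\in\mathbb B(\mathcal X).$$

*In particular, (1) holds for all $A$ if and only if $\pi(H)=1$.*

*Proof.* By (a), $\varepsilon\sup_nP^n(x,C)\le g(x)\le\varepsilon\sum_nP^n(x,C)$, so $H=\{g>0\}$. Equation (4) then shows that $\mu$ and $\pi$ agree on subsets of $H$. Taking $f=1$ in (3) and letting $n\to\infty$, we get

$$\mu(\mathcal X)=\Pr_\pi(\sigma<\infty)=\int g\,d\pi\le\pi(H)=\mu(H).$$

Hence $\mu(A)=\pi(A\cap H)$ for all $A$. Finally, $\mu(\mathcal X)=c\,\mathrm E_\alpha(\tau_\alpha)$, and the mixture is $\mu/\mu(\mathcal X)$. $\square$

### 2.4 A three-state example

Let $\mathcal X=\{0,1,2\}$, and let the chain alternate between $0$ and $1$, with $2$ absorbing. For any $a\in(0,1]$, the distribution $\pi=(a/2,\ a/2,\ 1-a)$ is invariant. Take $C=\{0\}$, let $Q$ be the point mass at $1$, and fix $\varepsilon\in(0,1)$. Then $H=\{0,1\}$ and $g=I_H$.

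Under $\Pr_\alpha$, the variable $\tau_\alpha/2$ is geometric with success probability $\varepsilon$. Therefore $\mathrm E_\alpha(\tau_\alpha)=2/\varepsilon$ and

$$\Pr(T^*=2k-1)=\Pr(T^*=2k)=\tfrac12\varepsilon(1-\varepsilon)^{k-1},\qquad k\ge1.$$

Also, $N_t=1$ for odd $t$ and $N_t=0$ for even $t$. The mixture is $(1/2,1/2,0)$, in agreement with Theorem 2.

When $a<1$, the unweighted remainder $\Pr_\pi(\sigma\ge n)$ tends to $1-a>0$, while the weighted remainder still tends to zero. So the limit taken in the proof of Theorem 1 is not a recurrence statement in disguise. When $a=1$, representation (1) holds although the chain is periodic on the support of $\pi$.

## 3 Comparison with Earlier Proofs

Meyn and Tweedie (1993, Chapter 10) show that the occupation measure of a tour is a minimal subinvariant measure. They then use recurrence to show that it is invariant, and that it is the only invariant measure up to scale. The proof of Theorem 1 never checks that $\mu$ is invariant, and it uses no uniqueness theorem.

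Direct proofs start from (3), or from an equivalent iteration of a substochastic kernel, and must then show that

$$\Pr_\pi(\sigma<\infty)=1. \tag{5}$$

If Harris recurrence is assumed, (5) follows from the fact that the chain visits $C$ infinitely often and each visit offers a fresh chance $\varepsilon$ of regenerating, as in Athreya and Ney (1978). That argument is short, but it is a separate step and rests on a stronger hypothesis. Zheng, Infanger and Glynn (2022) iterate a substochastic kernel and assume that its expected lifetime is finite from every state, which makes the remainder vanish. Douc et al. (2022, Lemma 2.2) deduce the analogue of (5) from accessibility, using the shift on path space and Theorem 17.1.1 of Meyn and Tweedie (1993). Our proof uses only the Markov property at fixed times and monotone convergence, and the only cost of omitting (5) is the division by $g$. Statement (5) becomes a consequence of Theorem 1, on taking $f=1$ in (3).

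The saving carries over to the setting of Douc et al. For a measurable set $B$, let $\tau_B=\min\{n\ge1:X_n\in B\}$, and suppose that $g_B(x)=\Pr_x(\tau_B<\infty)$ is positive $\pi$-almost everywhere. Their last-exit decomposition (their equation (2.5)) is

$$\int f\,d\pi=\sum_{k=0}^{n-1}\int_B\mathrm E_x[f(X_k);\ \tau_B>k]\,\pi(dx)+\mathrm E_\pi[f(X_n);\ \tau_B>n].$$

It shows that the measure $\mu_B(A)=\sum_{k\ge0}\int_B\Pr_x(X_k\in A,\ \tau_B>k)\,\pi(dx)$ is at most $\pi$, so $\mu_B$ also vanishes on $\{g_B=0\}$. For $f=g_BI_A$ the remainder is at most $\Pr_\pi(n<\tau_B<\infty)$, which tends to zero. Dividing by $g_B$ gives Kac's formula $\mu_B=\pi$ without their Lemma 2.2.

The ingredients are not new. The vanishing of $\mathrm E_\pi[g(X_n);\ \sigma\ge n]$ is an instance of the standard fact that the iterates of a bounded potential tend to zero (see Revuz, 1984, Chapter 2). Theorem 2 is a split-chain counterpart of the non-ergodic form of Kac's theorem (see, e.g., Báez-Duarte, 2005). The contribution of this paper is the use of $g$ as a weight that can be cancelled, which removes the recurrence step from the proof of (1). We have not seen this device in earlier proofs of (1) or of Kac's formula, although the literature on the latter is large.
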